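# Prediction from shrinkage estimators in the frequency domain of multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive definite estimate of a spectral matrix determines a linear predictor through its Wiener–Masani factorization. We identify this predictor for the averaged periodogram and for the shrinkage estimator of Böhm and von Sachs when the ratio of dimension $p$ to smoothing span $m$ tends to $c\in(0,\infty)$. The series is Gaussian of length $T$, with $\log T\ll m\ll T$, and its spectrum is equicontinuous with eigenvalues bounded away from zero and infinity. In operator norm, the fitted innovation covariance and each fixed autoregressive coefficient approach those of an explicit deterministic *effective spectrum*. We also obtain the prediction risk matrix. For $c<1$ the averaged periodogram, although inconsistent, gives consistent coefficients. Its innovation covariance and its risk are asymptotically the true innovation covariance multiplied by $e^{-1}(1-c)^{1-1/c}$ and $e^{-1}(1-c)^{-1/c}$, respectively. Data driven shrinkage lowers this risk for separable spectra, but in general it can raise it by an arbitrarily large factor.

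*Key words:* multivariate time series, shrinkage, spectral factorization, prediction, random matrices

## 1. Introduction

Böhm and von Sachs [BvS07] study the averaged periodogram of a $p$-variate series when $p$ is comparable to the smoothing span $m$. The estimator is then inconsistent and its eigenvalues are too dispersed. They shrink it towards a multiple of the identity, separately at each frequency, which improves its condition number and its asymptotic $L_2$ risk.

Viewed as a function of frequency, their estimate is itself the spectrum of a stationary process. It has an innovation covariance, autoregressive coefficients and a best linear predictor. Such quantities are computed from nonparametric spectral estimates in practice, for example to measure Granger causality between many channels [Wil72], [DRD08]. We ask what they estimate when $p/m\to c>0$, and whether shrinking the periodogram improves the forecast.

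Two things make this difficult. Continuity of the factorization does not settle the question, because the estimate stays away from the true spectrum. Nor is it enough to know the distribution of the estimate at each frequency. The determinant of the innovation covariance is given by an integral over frequency, but the matrix itself depends on how the noncommuting values at different frequencies fit together.

We answer the question for Gaussian series of length $T$ whose spectrum $g$ is equicontinuous and bounded above and below, assuming $\log T\ll m\ll T$. Write $\hat f^0$ for the averaged periodogram. The factorization treats $r\,\mathrm{Id}+s\hat f^0$ like the deterministic spectrum $r\,\mathrm{Id}+\theta g$, where the scalar $\theta(\omega)$ solves a log-determinant equation. The prediction risk contains one further explicit scalar factor.

For $c<1$ this has a surprising consequence. Without any shrinkage, the excess dispersion of the eigenvalues disappears in the factorization, and the innovation covariance is estimated correctly up to a known constant. A sufficiently small ridge always improves the asymptotic forecast. The amount of shrinkage that is optimal for $L_2$ risk can, however, be very harmful.

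Section 2 gives the limit theorems. Section 3 uses them to compare the predictors, and section 4 relates them to earlier work. Appendix A contains the proofs, and Appendix B the auxiliary results on spectral factors and Fourier transforms.

## 2. Theoretical results

### 2.1. Introduction to prediction from a spectral matrix

We write $\int$ for integration over the circle with respect to $d\omega/2\pi$, and put $z=e^{-i\omega}$. A matrix function $F$ has Fourier coefficients $F_j=\int z^{-j}F$. It is *causal* if $F_j=0$ for $j<0$, and *anticausal* if $F^*$ is causal.

The operator norm is $|\cdot|$, the Frobenius norm is $|\cdot|_{\mathrm F}$, and $\tau=p^{-1}\operatorname{tr}$. We set $\|F\|_\infty=\operatorname{ess\,sup}|F|$ and $\|F\|_2^2=\int|F|^2$. Hermitian matrices are ordered as quadratic forms, and a scalar in a matrix expression stands for that multiple of $\mathrm{Id}$.

We use the following classical theorem [WM57], [WM58]. Let $f$ be a Hermitian $p\times p$ function with $K^{-1}\le f\le K$. There is a unique bounded causal function $A=A[f]$, with bounded causal inverse and $A_0=\mathrm{Id}$, such that $AfA^*$ is almost everywhere a constant matrix $\Sigma[f]$. Moreover,

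$$\tau\log\Sigma[f]=\int\tau\log f, \tag{1}$$

and every square integrable causal $B$ with $B_0=\mathrm{Id}$ satisfies

$$\int BfB^*=\Sigma[f]+\int(B-A)f(B-A)^*. \tag{2}$$

Thus $-\sum_{j\ge1}A_j[f]X_{t-j}$ is the best linear predictor of a series with spectrum $f$, and $\Sigma[f]$ is its innovation covariance.

### 2.2. Basic concepts and definitions

Let $X_1,\dots,X_T$ be a stretch of a real, centered, stationary Gaussian series of dimension $p$, with spectrum $g(\omega)=\sum_k\mathrm E(X_{t+k}X_t^\top)z^k$. We omit the usual factor $1/2\pi$ throughout. For odd $m$ and $\omega_k=2\pi k/T$, define

$$d(\omega)=\frac1{\sqrt T}\sum_{t=1}^TX_tz^t,\qquad I=dd^*,\qquad \hat f^0(\omega)=\frac1m\sum_{|k|\le(m-1)/2}I(\omega+\omega_k).$$

We first consider estimators

$$\hat f(\omega)=D(\omega)+s(\omega)\hat f^0(\omega), \tag{3}$$

with a deterministic matrix $D\ge0$ and a deterministic scalar $s\ge0$. The class of [BvS07] corresponds to $D=r\,\mathrm{Id}$.

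The *prediction risk* of an estimate $\hat f$ is the random matrix

$$R[\hat f]=\int A[\hat f]\,g\,A[\hat f]^*.$$

Conditionally on the data, it is the error covariance of the fitted predictor applied to an independent copy of the series. By (2), $R[\hat f]\ge\Sigma[g]$.

### 2.3. Kolmogorov asymptotic framework

All of $p,m,g,D,s$ may depend on $T$, which we suppress in the notation. A sequence of functions is *equicontinuous* if it has a modulus of continuity in operator norm that does not depend on $T$.

**Assumption 1.** *As $T\to\infty$, we have $p/m\to c\in(0,\infty)$, $m/T\to0$ and $(\log T)/m\to0$.*

**Assumption 2.** *The spectra $g$ are equicontinuous, and $a\le g\le b$ for constants $0<a\le b<\infty$.*

**Assumption 3.** *The functions $D$ and $s$ are uniformly bounded and equicontinuous. For some constant $a'>0$, either (i) $D\ge a'$, or (ii) $c<1$ and $s\ge a'$.*

The eigenvectors of $g$ may vary with frequency, and no sparsity is required. Under these assumptions, $\hat f$ is uniformly bounded above and below with probability tending to one (lemma 6). Statements about its factorization refer to this event.

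### 2.4. The effective spectrum

At each frequency, define $\theta\ge0$ by

$$\tau\log(D+\theta g)=\min_{v>0}\Big\{\tau\log(D+vsg)+\frac{v-1-\log v}{c}\Big\}. \tag{4}$$

The minimizer $u$ is the solution of

$$1-u=c\,\tau\big(usg(D+usg)^{-1}\big). \tag{5}$$

The *effective spectrum* $h$ and the *inflation factor* $\rho$ are

$$h=D+\theta g,\qquad \rho=\frac{\tau\big(g(D+usg)^{-1}\big)}{\tau(gh^{-1})}. \tag{6}$$

**Lemma 1.** *Under Assumptions 1–3 these functions are well defined, with $0<u\le1$, $us\le\theta\le s$ and $\rho\ge1$. The functions $h$, $h^{-1}$ and $\rho$ are uniformly bounded and equicontinuous.*

Our main result is the following.

**Theorem 1.** *Under Assumptions 1–3, for every fixed $j\ge1$,*

$$\big|\Sigma[\hat f]-\Sigma[h]\big|\to0,\qquad \big|A_j[\hat f]-A_j[h]\big|\to0,\qquad \big|R[\hat f]-\mathcal R\big|\to0$$

*in probability, where*

$$\mathcal R=\int\rho\,A[h]\,g\,A[h]^*. \tag{7}$$

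Two other deterministic substitutes for $\hat f$ might have been expected. One is its approximate mean $D+sg$. The other is $D+usg$, which random matrix theory supplies when $\hat f(\omega)$ is inverted at a single frequency. The effective spectrum lies between them.

Formula (7) separates two sources of error. The filter $A[h]$ carries the bias. The factor $\rho$ accounts for noise that is spread over more and more lags, and so is invisible in each fixed coefficient.

Without shrinkage the bias vanishes. For $0<c<1$ put

$$\kappa(c)=e^{-1}(1-c)^{1-1/c},\qquad \rho_0(c)=e^{-1}(1-c)^{-1/c}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $c<1$. For every fixed $j\ge1$, in probability,*

$$\big|\Sigma[\hat f^0]-\kappa(c)\Sigma[g]\big|\to0,\qquad \big|A_j[\hat f^0]-A_j[g]\big|\to0,\qquad \big|R[\hat f^0]-\rho_0(c)\Sigma[g]\big|\to0.$$

*If the filter $A[\hat f^0]$ is cut off after a fixed lag $L$, its risk is within $\varepsilon_L+o_P(1)$ of $\Sigma[g]$, for constants $\varepsilon_L$ that tend to zero as $L\to\infty$.*

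In particular, $\Sigma[\hat f^0]/\kappa(p/m)$ is consistent for $\Sigma[g]$ in operator norm. The condition number of $\Sigma[g]$ is estimated consistently with no correction at all. The risk $R[\hat f^0]$ is estimated consistently by $\Sigma[\hat f^0]/(1-p/m)$.

### 2.5. Data driven shrinkage estimation

The data driven spectral shrinkage estimator (DDSSE) of [BvS07] can be written as

$$\hat f^S=\hat\gamma\hat\mu\,\mathrm{Id}+(1-\hat\gamma)\hat f^0,\qquad \hat\gamma=\min(1,\bar\beta^2/\hat\delta^2),$$

where

$$\hat\mu=\tau\hat f^0,\qquad \hat\delta^2=\tau\big((\hat f^0-\hat\mu)^2\big),\qquad \bar\beta^2(\omega)=\frac1{m^2}\sum_{|k|\le(m-1)/2}\tau\big((I(\omega+\omega_k)-\hat f^0(\omega))^2\big).$$

We take $\hat\gamma=1$ if $\hat\delta=0$. The population counterparts are

$$\mu=\tau g,\qquad \alpha^2=\tau(g^2)-\mu^2,\qquad \gamma=\frac{c\mu^2}{\alpha^2+c\mu^2}.$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $c\in(0,\infty)$, the conclusions of theorem 1 hold for $\hat f^S$, with $D=\gamma\mu\,\mathrm{Id}$ and $s=1-\gamma$ in (4)–(7).*

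## 3. Comparison of the predictors

### 3.1. Setup

Assumptions 1 and 2 hold throughout this section. We compare predictors through their asymptotic risks (7). For $c<1$ the benchmark is $\rho_0(c)\Sigma[g]$, the asymptotic risk of the averaged periodogram. The constants of theorem 2 take the following values.

| $c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(c)$ | 0.950 | 0.872 | 0.736 | 0.584 | 0.475 |
| $\rho_0(c)$ | 1.055 | 1.163 | 1.472 | 2.336 | 4.751 |

Shrinkage never increases the inflation factor.

**Lemma 2.** *Let $c<1$ and let Assumption 3 hold. At each frequency, $\rho\le\rho_0(c)^{y}$, where $y\in[0,1]$ is the largest eigenvalue of $usg(D+usg)^{-1}$.*

Any harm done by shrinkage must therefore come from the bias of $A[h]$.

### 3.2. Influence of the condition number

Call $g$ *separable* if $g(\omega)=\varphi(\omega)G$ for a scalar function $\varphi$ and a constant matrix $G$.

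**Theorem 4.** *Let $c<1$, and let $\mathcal R$ be the asymptotic risk of the DDSSE.*

*(a) If $g$ is separable, then $\mathcal R=\rho\,\Sigma[g]$, where $\rho$ does not depend on frequency and $\limsup_T\rho<\rho_0(c)$.*

*(b) Let $p$ be even, fix $k>0$, and take*

$$g(\omega)=\operatorname{diag}\big(e^{k\cos\omega}\,\mathrm{Id}_{p/2},\ e^{-k\cos\omega}\,\mathrm{Id}_{p/2}\big).$$

*Then $\Sigma[g]=\mathrm{Id}$, while*

$$\mathcal R\ge\frac{c}{4(1+c)}\,e^{2k/\pi}\,\mathrm{Id}.$$

The Monte Carlo design displayed in [BvS07] is separable up to rounding, so it is of the favourable type. In (b) the largest condition number of $g(\omega)$ is $e^{2k}$. The risk of the DDSSE grows at least like a power of this number, whereas the averaged periodogram has asymptotic risk $\rho_0(c)\mathrm{Id}$ for every $k$. The reason is that shrinkage fills the spectral troughs of each group of channels with power from the other group. This costs little in $L_2$ risk, but the troughs are what makes the series predictable.

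### 3.3. Influence of the smoothing span

A small ridge behaves differently according to whether the span is larger or smaller than the dimension.

**Theorem 5.** *Let $\mathcal R_\varepsilon$ be the asymptotic risk of $\hat f^0+\varepsilon\,\mathrm{Id}$. There is a constant $C$, depending only on $a,b,c$, such that for $0<\varepsilon<1/C$:*

*(a) if $c<1$, then $\mathcal R_\varepsilon\le(\rho_0(c)-\varepsilon/C)\,\Sigma[g]$;*

*(b) if $c>1$, then $C^{-1}\varepsilon^{-1/c}\le\mathcal R_\varepsilon\le C\varepsilon^{-1/c}$.*

In least squares regression with more variables than observations, the risk can stay finite as the ridge vanishes [HMRT22]. Here it diverges for every $c>1$.

A short span also creates spurious causality. Let the superscript $(11)$ denote the block of the first $p_1$ channels, where $p_1/m\to c_1$ and $0<c_1<c<1$. Geweke's measure [Gew82] of the influence of the remaining channels on this block is, per target channel,

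$$\mathcal G[f]=p_1^{-1}\big(\log\det\Sigma[f^{(11)}]-\log\det\Sigma[f]^{(11)}\big).$$

Applying theorem 2 to the block and to the whole series gives

$$\mathcal G[\hat f^0]-\mathcal G[g]\to\log\frac{\kappa(c_1)}{\kappa(c)}$$

in probability. This limit is positive, because $\log\kappa(c)=-\sum_{k\ge1}c^k/(k(k+1))$. It does not depend on $g$ and can be subtracted.

## 4. Discussion

Estimation of the innovation variance from the log periodogram goes back to [DJ68] and [HN77]. Mohanty and Pourahmadi [MP96] treat the determinant of the innovation covariance of a multiple series. These works rest on (1). Indeed, $\kappa(c)$ is the geometric mean of the Marčenko–Pastur law, so its appearance in the determinant is expected. Theorem 2 shows that the same factor applies in every direction.

The plug-in predictor of a scalar series was analysed by Bhansali [Bha74]; see also [MP15]. Jentsch and Politis [JP15] study autocovariance estimation in increasing dimension. These analyses concern consistent estimates of the second order structure. Further work on spectral shrinkage, such as [FvS14] and [SW15], concerns the spectral matrix or its inverse at a given frequency. The shrinkage weights of [BvS07] are modelled on [LW04].

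In the proportional regime, the closest results are the Wishart approximations and eigenvalue limits of [RVLM20], [LR21] and [Dei24]. Deitmar's Marčenko–Pastur law allows dependent components and holds simultaneously at all frequencies. These results concern functions of one matrix $\hat f^0(\omega)$ at a time. Our lemma 7 is a variant of their approximations. To our knowledge, neither the factorization nor the prediction risk had been determined in this regime, even without shrinkage.

The proof borrows three ideas. Differentiating a unitary invariance is the method of Pastur and Vasilchuk [PV00] for sums of random matrices. It leads here to an analogue for $\Sigma[\cdot]$ of the subordination property of resolvents [Bia98]. The passage from constant to varying spectra uses the oscillating test functions of homogenization theory [MT97]. Finally, the right side of (4) is a standard type of approximation to a random log-determinant; see [HLN07].

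Our assumptions differ from those of [BvS07]. We do not need $mp/T\to0$ or differentiability of $g$, but the eigenvalue bounds exclude strong factors and long memory. As in that paper, the span is taken as given, and we do not claim that a span proportional to $p$ is optimal. Non-Gaussian series and nonlinear shrinkage remain open.

## Appendix A. Proofs

The letter $C$ denotes constants that depend only on the constants in the assumptions. We write $w$ for a common bounded, nondecreasing modulus of continuity of $g,D,s$. Lemmata 4–7 are proved in Appendix B, independently of this appendix.

### A.1. Proof of lemma 1

Put $\Delta=g^{-1/2}Dg^{-1/2}$. Equations (4), (5) and the formula for $\rho$ are unchanged when $(D,g)$ is replaced by $(\Delta,\mathrm{Id})$. For some $K$, the pair $(\Delta,s)$ lies in the convex set given by

$$0\le\Delta\le K,\quad 0\le s\le K,\quad\text{and}\quad \Delta\ge K^{-1}\ \text{in case (i)},\quad s\ge K^{-1}\ \text{in case (ii)}. \tag{A.1}$$

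Let $\psi(v)=\tau\log(\Delta+vs)+(v-1-\log v)/c$. Then

$$cv\,\psi'(v)=v-1+c\,\tau\big(vs(\Delta+vs)^{-1}\big).$$

The right side has derivative at least one in $v$ and is nonnegative at $v=1$. It is at most $v-1+cK^2v$ in case (i), and at most $v-1+c$ in case (ii). Hence $\psi$ has a unique minimizer $u\in[1/C,1]$, which solves (5).

The inequalities $\tau\log(\Delta+us)\le\psi(u)\le\psi(1)$ give $us\le\theta\le s$, and so $\rho\ge1$. The eigenvalues of $\Delta+us$ and $\Delta+\theta$ lie in $[1/C,C]$. Implicit differentiation, with $|\tau M|\le|M|$, now shows that $u,\theta,\rho$ are Lipschitz functions of $(\Delta,s)$ on (A.1), uniformly in $p$. Since $\Delta(\omega)$ has modulus of continuity $Cw$, so do $h$, $h^{-1}$ and $\rho$. □

For later use, let $u_x,\theta_x,\rho_x$ correspond to $(\Delta+x,s)$, where $x\ge0$. Differentiating the minimum in (4) gives

$$\frac{d}{dx}\tau\log(\Delta+x+\theta_x)=\tau\big((\Delta+x+u_xs)^{-1}\big),\qquad\text{that is,}\qquad 1+\frac{d\theta_x}{dx}=\rho_x. \tag{A.2}$$

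### A.2. The case of white noise

For a sequence of random matrix functions, write $F\rightharpoonup0$ if $\|F\|_\infty$ is bounded by a nonrandom constant and $|F_j|\to0$ in probability for each fixed $j\in\mathbb Z$.

Let $\Phi(\omega)$ be the $T\times m$ matrix with entries $T^{-1/2}e^{-i(\omega+\omega_k)t}$. Its columns are orthonormal. With $X=(X_1,\dots,X_T)$ we have $\hat f^0=X\Phi\Phi^*X^*/m$. Let $Z$ be a $p\times T$ matrix of independent standard circular complex Gaussian variables, and put

$$W=Z\Phi\Phi^*Z^*/m.$$

Define $\overline W(\omega)$ by moving each eigenvalue of $W(\omega)$ to the nearest point of the interval $[\ell_-,\ell_+]$ of lemma 6. With probability tending to one, $\overline W=W$ at all frequencies.

**Lemma 3.** *Let Assumption 1 hold. Let $(\Delta,s)$ be deterministic, constant in frequency and subject to (A.1), with $c<1$ in case (ii). For $f=\Delta+s\overline W$ and $A=A[f]$,*

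$$A-\mathrm{Id}\rightharpoonup0,\qquad Af-(\Delta+\theta)\rightharpoonup0.$$

*Proof.* We have $1/C\le f\le C$, so lemma 4 applies.

*Step 1: concentration.* Put $V=Z\Phi/\sqrt m$. To obtain $\overline W$, first truncate the singular values of $V$ at $\sqrt{\ell_+}$, then multiply the result by its adjoint, and then raise the eigenvalues to at least $\ell_-$. The first and last operations are metric projections onto convex sets. Hence $V\mapsto\overline W$ is $C$-Lipschitz in Frobenius norm. If $f'$ is built from another matrix $Z'$, Parseval's identity gives

$$\|f-f'\|_2^2\le C\int|V-V'|_{\mathrm F}^2=\frac CT|Z-Z'|_{\mathrm F}^2.$$

By lemma 4, each Fourier coefficient $Q$ of $A$ or of $Af$ is therefore a $CT^{-1/2}$-Lipschitz function of $Z$, from Frobenius norm to operator norm. Gaussian concentration [BLM13] gives, for unit vectors $x,y$,

$$\mathrm P\big(|x^*(Q-\mathrm EQ)y|>v\big)\le4e^{-Tv^2/C}.$$

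The unit sphere of $\mathbb C^p$ has a $1/4$-net of at most $9^{2p}$ points. Consequently

$$\operatorname{Var}(x^*Qy)\le C/T,\qquad \mathrm E|Q-\mathrm EQ|\le C\sqrt{p/T}\to0. \tag{A.3}$$

Multiplying column $t$ of $Z$ by $e^{-i\zeta t}$ preserves the law of $Z$ and translates $f$ and $A$ by $\zeta$. Hence every Fourier coefficient of $A$ or $Af$ with nonzero index has mean zero. Also $A_0=\mathrm{Id}$ and $(Af)_0=\Sigma[f]$. It remains to show that $M=\mathrm E\,\Sigma[f]$ satisfies $|M-\Delta-\theta|\to0$. By unitary invariance we may take $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_p)$.

*Step 2: one diagonal entry of $A$ is nearly constant.* Let $\Pi=\Phi\Phi^*$. An entry of $\Pi(0)$ at distance $n\ge1$ from the diagonal has modulus at most $1/(2\min(n,T-n))$. In $\Pi(\zeta)$ this entry is multiplied by $e^{\pm i\zeta n}$. Thus

$$|\Pi(\zeta)-\Pi(0)|_{\mathrm F}^2\le\zeta^2\sum_{n=1}^{T-1}\frac{(T-n)n^2}{\min(n,T-n)^2}\le C\zeta^2T^2\log T.$$

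Since $\Pi(\zeta)-\Pi(0)$ has trace zero,

$$\mathrm E|W(\omega+\zeta)-W(\omega)|_{\mathrm F}^2=(p/m)^2\,|\Pi(\zeta)-\Pi(0)|_{\mathrm F}^2.$$

The map $W\mapsto\overline W$ is a metric projection onto a convex set of Hermitian matrices. Applying (B.3) to $f$ and its translate, we obtain

$$\mathrm E\sum_{j\ge1}|e^{ij\zeta}-1|^2\,|A_j|_{\mathrm F}^2\le C\zeta^2T^2\log T.$$

For $j>L$, the average of $|e^{ij\zeta}-1|^2$ over $0\le\zeta\le2/L$ is at least one. Using this for $j>L$, and (A.3) for $j\le L$, we get

$$\frac1p\sum_{k=1}^p\mathrm E\sum_{j\ge1}|A_j^{(kk)}|^2\le C\frac LT+C\frac{T^2}{L^2}\frac{\log T}{m}.$$

Put $\eta=((\log T)/m)^{1/3}$ and $L=\lceil\eta T\rceil$. There is then a deterministic index $k$ with

$$\mathrm E\sum_{j\ge1}|A_j^{(kk)}|^2\le C\eta\to0. \tag{A.4}$$

*Step 3: $M-\Delta$ is nearly scalar.* Regard $M$ as a function of $\Delta$. The law of the whole function $\overline W$ is invariant under conjugation by a constant unitary matrix $U$. Therefore

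$$M(U\Delta U^*)=UM(\Delta)U^*.$$

Taking $U$ diagonal shows that $M=\operatorname{diag}(M_1,\dots,M_p)$. Next take $U=e^{\varepsilon H}$ with $H$ skew-Hermitian, and differentiate at $\varepsilon=0$ by means of (B.4). This gives

$$\mathrm E\int A(H\Delta-\Delta H)A^*=HM-MH.$$

Both sides are complex linear in $H$, so the identity holds for every matrix $H$. Choose $H=e_ie_k^*$, with $k$ from (A.4), and read off entry $(i,k)$:

$$M_k-M_i=(\Delta_k-\Delta_i)\Big(1+\mathrm E\sum_{j\ge1}A_j^{(ii)}\,\overline{A_j^{(kk)}}\Big).$$

We have $\sum_j|A_j^{(ii)}|^2\le\|A\|_\infty^2\le C$. By (A.4) and the Cauchy–Schwarz inequality, the expectation is $O(\sqrt\eta)$, uniformly in $i$. With $\theta'=M_k-\Delta_k$ it follows that

$$|M-\Delta-\theta'|\le C\sqrt\eta. \tag{A.5}$$

*Step 4: identification of the scalar.* By (A.5), the eigenvalues of $\Delta+\theta'$ lie in $[1/C,C]$ for large $T$. Equations (1), (A.3), (A.5) and translation invariance give

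$$\tau\log(\Delta+\theta')=\mathrm E\,\tau\log f(0)+o(1). \tag{A.6}$$

The matrix $mW(0)$ is complex Wishart with $m$ degrees of freedom. We use the Marčenko–Pastur theorem in its additive form [MP67], [SB95]. It states that if $s$ converges and the eigenvalue distribution of $\Delta$ converges to a law $\pi$, then for each $x>0$ the quantity $\mathrm E\,\tau((\Delta+sW(0)+x)^{-1})$ converges to the positive solution $S$ of

$$S=\int_{\mathbb R}\frac{\pi(d\lambda)}{\lambda+x+s/(1+csS)},$$

with $s$ replaced by its limit. With $u=1/(1+csS)$, this is the limiting form of (5). Arguing along subsequences, we conclude that

$$\mathrm E\,\tau\big((f(0)+x)^{-1}\big)-\tau\big((\Delta+x+u_xs)^{-1}\big)\to0.$$

This difference is bounded by $C/(1+x)^2$. By (A.2), its integral over $0<x<\infty$ equals $\tau\log(\Delta+\theta)-\mathrm E\,\tau\log f(0)$, which therefore tends to zero. The derivative of $v\mapsto\tau\log(\Delta+v)$ is at least $1/C$ between $\theta$ and $\theta'$. So (A.6) yields $\theta'-\theta\to0$. □

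### A.3. Proof of theorem 1

Outside the event of lemma 6, redefine $\hat f=\mathrm{Id}$. Then $1/C\le\hat f\le C$ always. Write $\hat A=A[\hat f]$. We need two properties of the convergence $\rightharpoonup$.

- If $F\rightharpoonup0$, then $|\int_Jz^{-j}F|\to0$ in probability for each fixed arc $J$ and each $j$. To see this, approximate the indicator of $J$ in $L_1$ by trigonometric polynomials.
- Suppose that $F\rightharpoonup0$, that $G$ is uniformly bounded, and that $F,G$ are both causal or both anticausal. Then $GF\rightharpoonup0$, since each coefficient of $GF$ is a fixed finite sum of products of coefficients. No independence is needed.

*Step 1: localization.* Fix an arc $J=[\nu-\delta,\nu+\delta]$ such that $[\nu-2\delta,\nu+2\delta]$ avoids $\pi\mathbb Z$. Take $Z$ from lemma 7 and define

$$f_\nu(\omega)=D(\nu)+s(\nu)\,g(\nu)^{1/2}\,\overline W(\omega)\,g(\nu)^{1/2},\qquad B=A[f_\nu].$$

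Then $\sup_J|\hat f-f_\nu|\le Cw(2\delta)+o_P(1)$. For a constant invertible matrix $G$ we have $A[GfG^*]=GA[f]G^{-1}$. Lemma 3 therefore gives $B-\mathrm{Id}\rightharpoonup0$ and $Bf_\nu-h(\nu)\rightharpoonup0$. Now consider the identity

$$\hat A\big(\hat f-h(\nu)\big)=\hat A(\hat f-f_\nu)B^*-(\hat A\hat f)(B-\mathrm{Id})^*+\hat A\big(Bf_\nu-h(\nu)\big)^*.$$

The second term on the right is a product of two anticausal functions, and the third is a product of two causal functions. Both are $\rightharpoonup0$. Since $|h-h(\nu)|\le Cw(\delta)$ on $J$, we obtain

$$\Big|\int_Jz^{-j}\hat A(\hat f-h)\Big|\le C\delta\,w(2\delta)+o_P(1).$$

Up to a set of length $O(\delta)$, the circle is a union of $O(1/\delta)$ such arcs with disjoint interiors. Sum over these arcs, let $T\to\infty$, and then let $\delta\to0$. This proves

$$\hat A(\hat f-h)\rightharpoonup0. \tag{A.7}$$

*Step 2: innovation covariance and coefficients.* Apply (B.3) to $h$ and its translates, and average against the Fejér kernel. The Fejér mean $P_L$ of $A[h]$ of degree $L$ then satisfies

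$$\sup_T\,\sup_{|x|=1}\|x^*(A[h]-P_L)\|_2\to0\qquad(L\to\infty). \tag{A.8}$$

For fixed $L$, (A.7) implies $\hat A(\hat f-h)P_L^*\rightharpoonup0$. By the Cauchy–Schwarz inequality, replacing $P_L$ by $A[h]$ changes each Fourier coefficient by at most $C$ times the quantity in (A.8). Hence

$$\hat A(\hat f-h)A[h]^*\rightharpoonup0.$$

The first two assertions now follow from (B.1) and (B.2) with $f=h$ and $f'=\hat f$. Each coefficient in (B.2) is again a finite sum.

*Step 3: risk.* Fix $0<\varepsilon\le1$. The estimator $\hat f+\varepsilon g$ has the form (3) and satisfies Assumption 3. By (A.2) and the Lipschitz property of $\rho$, its effective spectrum $h_\varepsilon$ satisfies

$$\|h_\varepsilon-h-\varepsilon\rho g\|_\infty\le C\varepsilon^2.$$

Hence (B.4) gives, uniformly in $T$,

$$\Sigma[\hat f+\varepsilon g]=\Sigma[\hat f]+\varepsilon R[\hat f]+O(\varepsilon^2),\qquad \Sigma[h_\varepsilon]=\Sigma[h]+\varepsilon\mathcal R+O(\varepsilon^2).$$

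Subtract these expansions and apply step 2 to both $\hat f$ and $\hat f+\varepsilon g$. We get $|R[\hat f]-\mathcal R|\le C\varepsilon+o_P(1)$, and $\varepsilon$ is arbitrary. □

### A.4. Proof of theorem 2

For $D=0$ and $s=1$, equations (4)–(6) give $u=1-c$, $\theta=\kappa(c)$ and $\rho=\theta/u=\rho_0(c)$. Thus $h=\kappa(c)g$ and $A[h]=A[g]$, and theorem 1 gives the three limits.

For fixed $L$, the filters $A[\hat f^0]$ and $A[g]$, both cut off after lag $L$, differ by $o_P(1)$ in supremum norm. Partial Fourier sums approximate at least as well in $L_2$ as Fejér means. So (A.8) and (2) prove the last assertion. □

### A.5. Proof of theorem 3

The pair $D=\gamma\mu\,\mathrm{Id}$, $s=1-\gamma$ satisfies Assumption 3(i). Let $\hat f$ be the corresponding estimator (3). By lemma 4, it suffices to show that $1/C\le\hat f^S\le C$ with probability tending to one, and that $\|\hat f^S-\hat f\|_2\to0$ in probability.

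The mean of $|d(\omega)|^2/p$ is a Fejér mean of $\mu$, and so equals $\mu(\omega)+o(1)$ uniformly. The variable $|d(\omega)|^2$ is a weighted sum of $2p$ independent $\chi_1^2$ variables with weights at most $b$. For $0<\varepsilon<1$, it deviates from its mean by more than $\varepsilon p$ with probability at most $2e^{-p\varepsilon^2/C}$. As a function of $\omega$, the deviation is a trigonometric polynomial of degree less than $T$. Inequality (B.5) and a union bound give

$$\sup_\omega\big|\,|d(\omega)|^2/p-\mu(\omega)\big|\to0$$

in probability. Expanding the square in $\bar\beta^2$ yields

$$\bar\beta^2(\omega)=\frac p{m^2}\sum_k\Big(\frac{|d(\omega+\omega_k)|^2}{p}\Big)^2-\frac1m\tau\big(\hat f^0(\omega)^2\big).$$

With lemma 6, it follows that $\hat\mu-\mu$ and $\bar\beta^2-c\mu^2$ tend to zero uniformly, in probability. On the event of lemma 6 we also have $\hat\delta^2\le C$. Hence $\hat\gamma\hat\mu\ge1/C$ at all frequencies with probability tending to one. This gives the bounds on $\hat f^S$.

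Next fix $\nu\notin\pi\mathbb Z$. By the Wishart moment formulas, $\tau((g(\nu)W(\nu))^2)$ has mean $\tau(g(\nu)^2)+(p/m)\mu(\nu)^2$ and variance tending to zero. Lemma 7, with $\delta$ arbitrarily small, now shows that $\hat\delta^2-\alpha^2-c\mu^2\to0$ in probability at $\nu$. Therefore $\hat\gamma(\nu)-\gamma(\nu)\to0$ in probability. Both weights lie in $[0,1]$, so dominated convergence gives $\mathrm E\|\hat\gamma-\gamma\|_2^2\to0$. On the event of lemma 6,

$$|\hat f^S-\hat f|\le C\big(|\hat\gamma-\gamma|+|\hat\mu-\mu|\big),$$

and the proof is complete. □

### A.6. Proof of lemma 2

If $s=0$, then $\theta=0$ and $\rho=1$. Otherwise, let $y_1,\dots,y_p$ be the eigenvalues of $us(\Delta+us)^{-1}$. Write $q=1-u$ and $\theta=(1+\chi)us$, where $\chi\ge0$. Equations (4)–(6) become

$$\frac cp\sum_i\log(1+\chi y_i)=-q-\log(1-q),\qquad \frac cp\sum_iy_i=q,\qquad \frac1\rho=\frac{\sum_iy_i/(1+\chi y_i)}{\sum_iy_i}.$$

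In particular $0<q\le c$. Jensen's inequality gives

$$\log\rho\le\frac{\sum_iy_i\log(1+\chi y_i)}{\sum_iy_i}\le y\,\frac{-q-\log(1-q)}q=y\log\rho_0(q).$$

Finally, $\log\rho_0(q)=\sum_{k\ge1}q^k/(k+1)$ increases with $q$. □

### A.7. Proof of theorem 4

(a) Both $\gamma$ and $\Delta=\gamma\,\tau(G)G^{-1}$ are constant in frequency, and hence so are $\theta$ and $\rho$. The effective spectrum is $\varphi$ times a constant matrix. Thus $A[h]=A[g]$ and $\mathcal R=\rho\Sigma[g]$. Since $\Delta\ge1/C$, lemma 2 applies with $y\le1-1/C$.

(b) Write $g_\pm=e^{\pm k\cos\omega}$. The scalar case of (1) gives $\Sigma[g]=\mathrm{Id}$. Here $\mu=\cosh(k\cos\omega)$ and $\alpha^2\le\mu^2$, so $\gamma\ge c/(1+c)$. As $\theta\le1-\gamma$ and $g_\pm\le2\mu$, the diagonal entries $h_\pm=\gamma\mu+\theta g_\pm$ of $h$ satisfy

$$\frac c{1+c}\,\mu\le h_\pm\le2\mu.$$

From $\mu\ge\frac12e^{k|\cos\omega|}$ and (1) we get $\Sigma[\mu]\ge\frac12e^{2k/\pi}$. Therefore

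$$|A[h_\pm]|^2=\frac{\Sigma[h_\pm]}{h_\pm}\ge\frac{c\,e^{2k/\pi}}{4(1+c)\,\mu}.$$

Translation by $\pi$ exchanges $g_+$ and $g_-$, and their sum is $2\mu$. Hence $\int g_\pm/\mu=1$. Inserting these facts and $\rho\ge1$ into (7) proves the bound. □

### A.8. Proof of theorem 5

Here $s=1$ and $\varepsilon/b\le\Delta\le\varepsilon/a$.

(a) The Lipschitz property in A.1, case (ii), gives $\|h-\kappa(c)g\|_\infty\le C\varepsilon$. By (2) and (B.3),

$$\int A[h]gA[h]^*\le(1+C\varepsilon^2)\Sigma[g].$$

Lemma 2 applies with $y\le1/(1+\varepsilon/b)$, so $\rho\le\rho_0(c)-\varepsilon/C$. Multiplying the two bounds proves the claim for small $\varepsilon$.

(b) Write $\asymp$ for equality up to factors depending only on $a,b,c$. By (5),

$$\frac u{\varepsilon/a+u}\le\frac{1-u}c\le\frac{bu}\varepsilon.$$

The first inequality gives $u\le\varepsilon/(a(c-1))$. For small $\varepsilon$, the second then gives $u\asymp\varepsilon$. Equation (4) becomes

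$$\tau\log(\Delta+\theta)=(1-1/c)\log\varepsilon+O(1).$$

The eigenvalues of $\Delta+\theta$ are within a factor $b/a$ of each other, so each is $\asymp\varepsilon^{1-1/c}$. Hence $\rho\asymp\varepsilon^{-1/c}$. Lemma 4, applied to $\varepsilon^{1/c-1}h$, gives $\|A[h]\|_\infty\le C$. Together with (2), this shows that $a\le\int A[h]gA[h]^*\le C$, and the claim follows from (7). □

## Appendix B. Properties of spectral factors and Fourier transforms

The first lemma records that the usual perturbation identities for spectral factors give bounds free of the dimension. We write $[F]_+=\sum_{j\ge1}F_jz^j$.

**Lemma 4.** *Let $K^{-1}\le f,f'\le K$, with filters $A,A'$ and innovation covariances $\Sigma,\Sigma'$. Then $K^{-1}\le\Sigma\le K$ and $\|A\|_\infty\le K$. The function $Af$ is anticausal with constant term $\Sigma$. Moreover,*

$$\Sigma'-\Sigma=\int A'(f'-f)A^*, \tag{B.1}$$

$$A'-A=-\big[A'(f'-f)A^*\big]_+\,\Sigma^{-1}A. \tag{B.2}$$

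*With $C$ depending only on $K$,*

$$\sup_{|x|=1}\|x^*(A'-A)\|_2\le C\|f'-f\|_2,\qquad \int|A'-A|_{\mathrm F}^2\le C\int|f'-f|_{\mathrm F}^2, \tag{B.3}$$

$$\Big|\Sigma'-\Sigma-\int A(f'-f)A^*\Big|\le C\|f'-f\|_\infty^2. \tag{B.4}$$

*In particular, $\Sigma[f]$, $R[f]$ and all Fourier coefficients of $A$ and $Af$ are Lipschitz functions of $f$, from $\|\cdot\|_2$ to operator norm. The constant depends only on $K$ and, for $R$, on $b$.*

*Proof.* Taking $B=\mathrm{Id}$ in (2) gives $\Sigma\le K$. Also $\Sigma\ge K^{-1}\int AA^*\ge K^{-1}$. The pointwise identity $AfA^*=\Sigma$ gives $|A|\le K$ and $Af=\Sigma(A^{-1})^*$.

The function $A'f'A^*$ is anticausal with constant term $\Sigma'$. The function $A'fA^*=A'A^{-1}\Sigma$ is causal with constant term $\Sigma$. The constant term of their difference gives (B.1), and the terms of positive index give (B.2).

The map $[\cdot]_+$ is a contraction on square integrable row vector functions, and also for the integrated Frobenius norm. Hence (B.2) implies (B.3). The matrix in (B.4) equals $\int(A'-A)(f'-f)A^*$. Testing against unit vectors and using (B.3) and the Cauchy–Schwarz inequality proves (B.4). The same argument proves the Lipschitz assertions. □

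Assumptions 1 and 2 hold in the rest of this appendix. A matrix trigonometric polynomial $Y$ of degree at most $T$ satisfies Bernstein's inequality $\|dY/d\omega\|_\infty\le T\|Y\|_\infty$. For a grid $\Gamma$ of $O(T^2)$ frequencies with spacing at most $T^{-2}$, this implies

$$\|Y\|_\infty\le2\max_\Gamma|Y|,\qquad |Y(\omega)-Y(\omega')|\le\|Y\|_\infty/T\quad\text{if }|\omega-\omega'|\le T^{-2}. \tag{B.5}$$

**Lemma 5.** *Let $Y$ be a $p\times m$ trigonometric polynomial of degree at most $T$ with centered, jointly Gaussian coefficients. Suppose that for all unit vectors $x,y$, the quantity $\mathrm E|x^*Y(\omega)y|^2$ is at most $C$ everywhere and at most $\sigma^2$ on a fixed arc $J$, which may be the whole circle. Then, with probability tending to one, $\sup_J|Y|\le C(\sigma+T^{-1})\sqrt m$.*

*Proof.* Gaussian tail bounds on $1/4$-nets of the two unit spheres give $\mathrm P(|Y(\omega)|>C\sigma\sqrt m)\le e^{-m}$ for $\omega\in J$. The same holds at every frequency with a constant in place of $\sigma$. Since $T^2e^{-m}\to0$, a union bound over $\Gamma$ and (B.5) finish the proof. □

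**Lemma 6.** *There are constants $0\le\ell_-<\ell_+<\infty$, with $\ell_->0$ if $c<1$, such that with probability tending to one all eigenvalues of $\hat f^0(\omega)$ and $W(\omega)$ lie in $[\ell_-,\ell_+]$ for every $\omega$.*

*Proof.* The covariance matrix of the $pT$ entries of $X$ lies between $a$ and $b$. The upper bound follows from lemma 5, applied to $X\Phi$ and $Z\Phi$.

Now let $c<1$. The argument must cover frequencies near $0$ and $\pi$, where the Fourier transforms are not circular. In law, $X$ is the sum of $\sqrt a\,\Xi$ and an independent centered Gaussian matrix, where $\Xi$ has independent real standard normal entries. The same is true of $Z$ with $1/2$ in place of $a$. We use only this property, so it suffices to treat $X$.

Up to a unimodular factor, each unit vector has the form $x=x_1+ix_2$, with $x_1,x_2$ real and orthogonal and $\beta:=|x_2|\le|x_1|$. Regard $x^*\Xi\Phi(\omega)$ as a vector in $\mathbb R^{2m}$. Its covariance is $\beta^2+(1-2\beta^2)Q$, where $Q$ is the covariance of $\xi^\top\Phi(\omega)$ for a real standard normal vector $\xi\in\mathbb R^T$. We have $0\le Q\le1$ and $\operatorname{tr}Q=m$.

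Let $\Omega$ be the real covariance of $x^*X\Phi(\omega)$. It dominates $a\big(\beta^2(1-Q)+(1-\beta^2)Q\big)$. By concavity of the logarithm, for $v>0$,

$$\det(1+\Omega/v^2)\ge\big(1+a\beta^2/v^2\big)^m\big(1+a/(2v^2)\big)^m.$$

Markov's inequality, applied to $\exp(-|x^*X\Phi|^2/2v^2)$, now gives

$$\mathrm P\big(|x^*X\Phi(\omega)|\le v\sqrt m\big)\le e^{m/2}\det(1+\Omega/v^2)^{-1/2}\le(Cv)^m(1+\beta/v)^{-m}.$$

Fix a small $\varepsilon>0$. Divide the vectors $x$ of the above form into the class $\beta\le\varepsilon$, labelled $l=0$, and the classes $2^{l-1}\varepsilon<\beta\le2^l\varepsilon$ for $l\ge1$. By a volume bound, class $l$ contains an $\varepsilon$-net of at most $(C/\varepsilon)^p(C2^l)^p$ points. Take $v=(1+\sqrt{\ell_+})\varepsilon$. The probability that some net point has $|x^*X\Phi(\omega)|\le v\sqrt m$ is at most

$$\sum_{l\ge0}C^m\varepsilon^{m-p}2^{-l(m-p)}\le e^{-m},$$

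provided that $\varepsilon$ is a small enough constant and $T$ is large. Here we used $m-p\ge(1-c)m/2$.

Outside this event, and when the upper bound holds, every unit vector satisfies $|x^*X\Phi(\omega)|\ge\varepsilon\sqrt m$. A union bound over $\Gamma$ and (B.5) give the claim with $\ell_-=\varepsilon^2/4$. □

**Lemma 7.** *Fix $\nu$ and $\delta>0$ such that $[\nu-2\delta,\nu+2\delta]$ avoids $\pi\mathbb Z$. The matrix $Z$ can be constructed jointly with $X$ so that*

$$\sup_{|\omega-\nu|\le\delta}\big|\hat f^0(\omega)-g(\nu)^{1/2}W(\omega)g(\nu)^{1/2}\big|\le Cw(2\delta)+o_P(1).$$

*Proof.* Write the spectral representation of the series as

$$X_t=\int_{-\pi}^{\pi}e^{it\lambda}g(\lambda)^{1/2}\,dN(\lambda),$$

where $N$ has orthogonal Gaussian increments with covariance $\mathrm{Id}\,d\lambda/2\pi$. On each of $(0,\pi)$ and $(-\pi,0)$ it is a circular complex white noise. Let $N'$ equal $N$ on the half circle containing $\nu$, and let it be an independent circular white noise on the other half. The vectors $Z_t=\int_{-\pi}^\pi e^{it\lambda}dN'(\lambda)$ are then independent standard circular Gaussian vectors.

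Put $Y=(X-g(\nu)^{1/2}Z)\Phi$. For unit vectors $x,y$,

$$x^*Y(\omega)y=\int_{-\pi}^\pi q(\lambda)\,x^*\big(g(\lambda)^{1/2}dN(\lambda)-g(\nu)^{1/2}dN'(\lambda)\big),$$

where $q(\lambda)=\sum_te^{it\lambda}(\Phi(\omega)y)_t$ satisfies $\int|q|^2=1$.

Let $|\omega-\nu|\le\delta$. On the arc $|\lambda-\nu|\le2\delta$ we have $N=N'$ and $|g(\lambda)^{1/2}-g(\nu)^{1/2}|\le Cw(2\delta)$. Outside this arc, for large $T$, the Cauchy–Schwarz inequality gives

$$|q(\lambda)|^2\le\sum_k\frac1{T\sin^2((\lambda-\omega-\omega_k)/2)}\le\frac{Cm}{T\delta^2}.$$

Thus lemma 5 applies with $\sigma^2=Cw(2\delta)^2+Cm/(T\delta^2)$. By lemma 6, both $|X\Phi|$ and $|Z\Phi|$ are at most $C\sqrt m$ at all frequencies, with probability tending to one. The assertion follows. □
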